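# Compressed sampling inequalities by orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove Vianello's compressed sampling inequality, for weighted polynomial least squares on a finite determining set, in a few lines using only orthogonality. The argument is a streamlined, multiplicative form of the Carathéodory–Steinitz reduction. We also prove the general Tchakaloff theorem, on which the original proof rests, without convexity or compactness arguments.

*2020 AMS subject classification:* 41A10, 65D32.

*Keywords:* compressed sampling, weighted least squares, positive cubature, Tchakaloff's theorem.

## 1 Introduction

This note gives a short, self-contained proof of the main result of Vianello [17, Prop. 1], restated below as Proposition 1. Let $\mathbb P_n^d$ denote the real polynomials in $d$ variables of total degree at most $n$. The result says that weighted least squares of degree $n$ on a finite determining set can be transferred to at most $\dim(\mathbb P_{2n}^d)$ of its points, with no loss in the basic stability bound.

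The proof in [17] quotes Tchakaloff's theorem [16] in Putinar's version [10]. Piazzon, Sommariva and Vianello [8] later used only Carathéodory's theorem on conic combinations. The simplest complete proof known to us combines their argument with Steinitz's pruning procedure [15], as presented in [2, §2.3]. One writes the moment conditions as a Vandermonde system, takes a kernel vector, separates its entries by sign, finds a step length by a ratio test, and iterates.

We work instead with the least-squares inner product throughout. If $h$ is orthogonal to $\mathbb P_{2n}^d$ for the weights $w$, and $\max h=1$, then the weights $(1-h)w$ have the same moments and fewer nodes. No basis, matrix, cone, sign splitting or step length is needed. This shortens the known proof but does not replace its mechanism: $hw$ is a kernel vector for Steinitz's procedure, and the normalization of $h$ does the work of the ratio test. Perturbing a measure by a factor $1\pm h$ is also classical; cf. Douglas [7].

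For the general theorem quoted in [17], an ingredient of the usual proofs can be removed altogether. Those proofs first locate the moment vector in a convex cone, using supporting hyperplanes and the fact that a convex set and its closure have the same interior; cf., e.g., [1], [13, Thm. 8.1], and [12] for the history. In Section 3 we replace this stage by one integral identity. The argument yields the following form of the theorem, due to Richter [11].

**Theorem 1** *Let $(\Omega,\mu)$ be a positive measure space, and let $V$ be a finite-dimensional vector space of real integrable functions, defined at every point of $\Omega$. For some $s$ with $0\le s\le\dim(V)$, one can find nodes $\xi_1,\dots,\xi_s\in\Omega$ and weights $\lambda_1,\dots,\lambda_s>0$ satisfying*

$$\int_\Omega f\,d\mu=\sum_{j=1}^s\lambda_j f(\xi_j)\,,\qquad f\in V. \tag{1}$$

Section 2 makes no use of this theorem.

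## 2 Compressed sampling

Let $X\subset\mathbb R^d$ be finite. For weights $w:X\to[0,\infty)$ we write

$$\langle f,g\rangle_w=\sum_{w(x)>0}w(x)f(x)g(x)\,,\qquad \|f\|_w^2=\langle f,f\rangle_w\,.$$

This is an inner product on the real functions on the support of $w$. A set is *$\mathbb P_n^d$-determining* if no nonzero element of $\mathbb P_n^d$ vanishes on it.

**Proposition 1** *Suppose that $X$ is $\mathbb P_n^d$-determining and has $M>N=\dim(\mathbb P_{2n}^d)$ points. Let $\sigma:X\to(0,\infty)$ have total mass $\mu(X)=\sum_{x\in X}\sigma(x)$. Then some $\mathbb P_n^d$-determining set $\mathcal A\subset X$ with $\mathrm{card}(\mathcal A)\le N$ carries positive weights $w$ with the following property. For every function $f$ on $X$, the unique minimizer $\mathcal L_nf$ of $\|f-p\|_w$ over $p\in\mathbb P_n^d$ satisfies*

$$\|\mathcal L_nf\|_\sigma\le\sqrt{\mu(X)}\;\|f\|_{\ell^\infty(\mathcal A)}\,. \tag{2}$$

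**Proof.** Among the weights $w:X\to[0,\infty)$ that satisfy, as $\sigma$ does,

$$\|p\|_w=\|p\|_\sigma\,,\qquad p\in\mathbb P_n^d\,, \tag{3}$$

choose one whose support $\mathcal A$ has the fewest points. If $\mathrm{card}(\mathcal A)>N$, some function $h\ne0$ on $\mathcal A$ is $w$-orthogonal to $\mathbb P_{2n}^d$. Divide $h$ by one of its values of largest modulus, so that $\max h=1$. Then $(1-h)w$, taken to be zero off $\mathcal A$, is nonnegative and has smaller support. It still satisfies (3), because

$$\|p\|_{(1-h)w}^2=\|p\|_w^2-\langle h,p^2\rangle_w=\|p\|_w^2\,.$$

This contradiction shows that $\mathrm{card}(\mathcal A)\le N$.

By (3), a polynomial of $\mathbb P_n^d$ vanishing on $\mathcal A$ vanishes on $X$, hence is zero. So $\mathcal L_n$ is a well-defined $w$-orthogonal projection, and

$$\|\mathcal L_nf\|_\sigma=\|\mathcal L_nf\|_w\le\|f\|_w\le\|1\|_w\,\|f\|_{\ell^\infty(\mathcal A)}\,, \tag{4}$$

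where $\|1\|_w=\|1\|_\sigma=\sqrt{\mu(X)}$. $\square$

The chain (4) is the one used in [17], and goes back to Sloan's analysis of hyperinterpolation [14]. Choosing a smallest support is a standard device in proofs of Carathéodory's theorem.

Some kinship with Carathéodory's theorem is unavoidable, since (2) itself produces a sparse positive cubature formula. Indeed, write

$$\langle\mathcal L_nf,1\rangle_\sigma=\sum_{a\in\mathcal A}u_af(a)\,.$$

This formula equals $\sum_x\sigma(x)f(x)$ for $f\in\mathbb P_n^d$. By (2) and the Cauchy–Schwarz inequality, $\sum|u_a|\le\mu(X)=\sum u_a$, so every $u_a$ is nonnegative.

The application to polynomial meshes [17, Prop. 2] follows as in that paper.

**Corollary 1** *Let $X$ be as in Proposition 1, and let $K\supset X$ be a compact set with $\|p\|_{L^\infty(K)}\le C_n\|p\|_{\ell^\infty(X)}$ for all $p\in\mathbb P_n^d$. The set $\mathcal A$ obtained for $\sigma\equiv1$ satisfies*

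$$\|p\|_{L^\infty(K)}\le C_n\sqrt M\,\|p\|_{\ell^\infty(\mathcal A)}\,,\qquad p\in\mathbb P_n^d\,.$$

**Proof.** Use $\|p\|_{\ell^\infty(X)}\le\|p\|_\sigma$, and then (2) with $f=p=\mathcal L_np$. $\square$

The direct proof also gives a little more than the original statement, because the first equality in (4) is needed only as an inequality. We may therefore let one moment of top degree increase. This idea comes from the de la Garza phenomenon in optimal design [4, 18].

**Proposition 2** *If $n\ge1$, Proposition 1 holds with $\mathrm{card}(\mathcal A)\le N-1$.*

**Proof.** Choose nonnegative weights $w$ with smallest support $\mathcal A$, subject to

$$\|1\|_w=\|1\|_\sigma\,,\qquad \|p\|_w\ge\|p\|_\sigma\,,\quad p\in\mathbb P_n^d\,. \tag{5}$$

Let $t$ be the first coordinate, and let $H$ be spanned by the $N-1$ monomials of degree at most $2n$ other than $t^{2n}$. If $\mathrm{card}(\mathcal A)\ge N$, take $h\ne0$ on $\mathcal A$ that is $w$-orthogonal to $H$, with its sign chosen so that $\langle h,t^{2n}\rangle_w\le0$. Since $1\in H$, the function $h$ takes a positive value, and a positive rescaling gives $\max h=1$.

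The weights $(1-h)w$ are nonnegative, with the same mass as $w$ and smaller support. If $b$ is the coefficient of $t^n$ in $p\in\mathbb P_n^d$, then $p^2-b^2t^{2n}\in H$, so

$$\|p\|_{(1-h)w}^2=\|p\|_w^2-b^2\langle h,t^{2n}\rangle_w\ge\|p\|_w^2\,.$$

This contradicts minimality. Finally, (5) shows that $\mathcal A$ is determining and that (4) holds with $\le$ in place of its first equality. $\square$

The saved node cannot in general be obtained from a formula exact in degree $2n$. If $X$ is $\mathbb P_{2n}^d$-determining, the linear map sending $\sigma\in\mathbb R^M$ to its $N$ moments is onto. The $\sigma$ whose moments can be matched on $N-1$ points of $X$ then lie in finitely many proper subspaces of $\mathbb R^M$.

Concerning computation, the proof of Proposition 1 can be run with a least-squares solver alone. Start from $w=\sigma$. While more than $N$ nodes remain, take any nonzero residual $r$ of a $w$-weighted fit of degree $2n$ on those nodes, and replace $w$ by $(1-r/\max r)\,w$. Here $\max r>0$ because $\langle r,1\rangle_w=0$, and at most $M-N$ steps are needed. For efficient implementations of pruning, see [2].

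## 3 Tchakaloff's theorem

For a general measure, the only additional task is to find some finite positive formula from which to start. We do so by removing one dimension of $V$ at a time.

**Proof of Theorem 1.** We first prove (1) with finitely many nodes and no bound on their number, for all measure spaces at once, by induction on $\dim(V)$. If the integral vanishes on $V$, take the empty sum. If $V$ is spanned by one function with nonzero integral, take one node at which that function has the sign of its integral.

Now let $\dim(V)\ge2$. After discarding the common zeros of $V$, we may assume that $\mu$ is $\sigma$-finite. Choose $g\in V$, not identically zero, with $\int g\,d\mu=0$, and put

$$P=\{g\ge0\}\,,\qquad Q=\{g<0\}\,,\qquad c=\int_P|g|\,d\mu=\int_Q|g|\,d\mu\,.$$

If $c=0$, then $\mu$ is concentrated on $\{g=0\}$. Restriction to this set lowers the dimension of $V$, and the induction hypothesis applies.

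If $c>0$, associate with $f\in V$ the function

$$Tf(x,y)=|g(y)|\,f(x)+|g(x)|\,f(y)\,,\qquad (x,y)\in P\times Q\,.$$

Each term is a product of integrable functions of one variable, so

$$\int_{P\times Q}Tf\,d(\mu\otimes\mu)=c\int_Pf\,d\mu+c\int_Qf\,d\mu=c\int_\Omega f\,d\mu\,. \tag{6}$$

The map $T$ is linear and $Tg=0$, hence $\dim(TV)<\dim(V)$. The induction hypothesis for $TV$ provides finitely many pairs $(x_j,y_j)$ and weights $\tau_j>0$ such that

$$\int_\Omega f\,d\mu=\frac1c\sum_j\tau_j\bigl(|g(y_j)|\,f(x_j)+|g(x_j)|\,f(y_j)\bigr)\,,\qquad f\in V.$$

Dropping the terms with zero coefficient completes the induction.

Finally, take a formula (1) with the fewest nodes. If $s>\dim(V)$, some function $h$ on the nodes is $\lambda$-orthogonal to $V$ and has $\max h=1$, exactly as in Proposition 1. The weights $(1-h(\xi_j))\lambda_j$ then give a formula with fewer nodes, a contradiction. $\square$

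The version quoted in [17, Thm. 1] is the case where $\Omega\subset\mathbb R^d$ is the compact support of a finite measure and $V=\mathbb P_k^d|_\Omega$. The case of finite $\Omega$ is the conic form of Carathéodory's theorem [3].

Identity (6) is the classical representation of a centered distribution on the line as a mixture of centered two-point distributions; cf., e.g., [6, 9]. For finite systems, pairing terms of opposite sign to eliminate an equation is the dual form of Fourier–Motzkin elimination; cf. Dines [5]. We are not aware of an earlier proof of Theorem 1 by iteration of (6).

## References

[1] C. Bayer and J. Teichmann, The proof of Tchakaloff's theorem, Proc. Amer. Math. Soc. 134 (2006), 3035–3040.

[2] F. Bělík, J. Chan and A. Narayan, Efficient and robust Carathéodory–Steinitz pruning of positive discrete measures, arXiv:2510.14916.

[3] C. Carathéodory, Über den Variabilitätsbereich der Fourierschen Konstanten von positiven harmonischen Funktionen, Rend. Circ. Mat. Palermo 32 (1911), 193–217.

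[4] A. de la Garza, Spacing of information in polynomial regression, Ann. Math. Statist. 25 (1954), 123–130.

[5] L.L. Dines, On positive solutions of a system of linear equations, Ann. of Math. 28 (1926/27), 386–392.

[6] V. Domansky, Symmetric representations of distributions over $\mathbb R^2$ by distributions with not more than three-point supports, arXiv:1103.0174.

[7] R.G. Douglas, On extremal measures and subspace density, Michigan Math. J. 11 (1964), 243–246.

[8] F. Piazzon, A. Sommariva and M. Vianello, Caratheodory-Tchakaloff subsampling, arXiv:1611.02065.

[9] I. Pinelis, Optimal two-value zero-mean disintegration of zero-mean random variables, arXiv:0803.2068.

[10] M. Putinar, A note on Tchakaloff's theorem, Proc. Amer. Math. Soc. 125 (1997), 2409–2414.

[11] H. Richter, Parameterfreie Abschätzung und Realisierung von Erwartungswerten, Bl. Deutsch. Ges. Versicherungsmath. 3 (1957), 147–161.

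[12] M. Schäfer and T. Ullrich, Beyond Tchakaloff quadrature: positive functionals, frames and widths, arXiv:2511.15425.

[13] K. Schmüdgen, Ten lectures on the moment problem, arXiv:2008.12698.

[14] I.H. Sloan, Polynomial interpolation and hyperinterpolation over general regions, J. Approx. Theory 83 (1995), 238–254.

[15] E. Steinitz, Bedingt konvergente Reihen und konvexe Systeme, J. Reine Angew. Math. 143 (1913), 128–175.

[16] V. Tchakaloff, Formules de cubatures mécaniques à coefficients non négatifs, Bull. Sci. Math. 81 (1957), 123–134.

[17] M. Vianello, Compressed sampling inequalities by Tchakaloff's theorem, Math. Inequal. Appl. 19 (2016), 395–400.

[18] M. Yang, On the de la Garza phenomenon, Ann. Statist. 38 (2010), 2499–2524.
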